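# Time-Varying Optimization in Closed Loop via Derivative Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous-time optimization algorithm can follow the minimizer of a cost with a moving parameter $\theta$ if it has an estimate of $\dot\theta$. Marchi, Bunton, Silvestre and Tabuada proved that a dirty-derivative estimator of order $k$ and gain $\sigma$ makes the tracking error input-to-output stable with respect to $\sigma^{-k}\theta^{(k+1)}$. Their parameter is exogenous and noise-free, and they left open the case where it depends on the decision.

We solve this case for every loop gain $\rho<1$, allowing measurement noise and feedback with memory. A modified interconnection has error of order $((1-\rho)\sigma)^{-(k+1)}$, with transient and noise bounds independent of $\sigma$. This order is optimal among deterministic causal algorithms with the same sensitivity to measurements, and we find the sharp constant as $\rho\to1$. The original interconnection, in contrast, can be destabilized by feedback whose gain is exponentially small in $k$.

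## I. Introduction

An optimization algorithm that runs in real time often changes the problem it is solving. Prices react to demand, for instance, and data react to a deployed model. The cost then moves both because of an external drift and because of the algorithm itself.

The literature has mostly treated these two causes with different tools. For exogenous parameters, a correction term gives exact asymptotic tracking when $\dot\theta$ is known [2], [3]. An internal model of the drift can replace this knowledge [4], and extrapolation gives errors of arbitrarily high order in the sampling period [5]. For decision-dependent parameters, the usual target is a performatively stable point, which exists under a contraction condition [6], also in environments with a state [7]. The tracking bounds of [8], [9] for such points are of first order: they are governed by the one-step displacement of the target.

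Derivative estimation offers higher order without a model of the drift. Marchi et al. [1, Theorem 2] prove IOS (input-to-output stability) for the cascade of a dirty-derivative estimator and an optimization algorithm, and propose solution-dependent parameters as future work. Dirty derivatives are known to preserve stability in linear output feedback [10], [11]. The difficulty here is that the estimated derivative drives the velocity of the very signal being differentiated, so raising the gain does not separate time scales. Optimal differentiators are also available [12], for exogenous signals with bounded noise.

This paper makes three contributions.

1. We extend [1, Theorem 2] to closed loops of any gain $\rho<1$ with noisy measurements, under a weaker hypothesis on the Lyapunov function and with one more power of $\sigma^{-1}$ (Theorem 2).
2. We determine the minimax tracking error up to a universal factor in $\sigma$, and with the sharp constant as $\rho\to1$ (Theorem 3).
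3. We show that for every $k\ge2$ the scheme of [1] fails for some loop gain below one (Proposition 1).

## II. Problem Statement

Fix an integer $k\ge1$ and put $m=k+1$. Let $f:\mathbb R^n\times\mathbb R^p\to\mathbb R$ have a unique minimizer $x^*(\theta)$ for each $\theta$. An unknown causal operator $H$, the *environment*, produces the parameter from the decision. The algorithm measures
$$y=\theta+\nu,\qquad \theta=H(x),\tag{1}$$
where the noise $\nu$ is measurable and bounded.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the essential supremum, and $\|\cdot\|_1$ for the $L^1$ norm of a function or the total variation norm of a measure. Whenever $\|w^{(m)}\|_\infty$ appears, $w^{(k)}$ is assumed locally absolutely continuous. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning.

**Assumption 1.** The map $x^*$ is uniformly continuous. There are a continuous vector field $g$, a $C^1$ function $V$, and $\alpha_1,\alpha_2\in\mathcal K_\infty$, $\alpha_3\in\mathcal K$ such that
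$$\alpha_1(\|x-x^*(\theta)\|)\le V(x,\theta)\le\alpha_2(\|x-x^*(\theta)\|),\qquad \nabla_xV(x,\theta)\,g(x,\theta)\le-\alpha_3(V(x,\theta)).$$

Let $\omega(r)=\sup_{\|\theta-\theta'\|\le r}\|x^*(\theta)-x^*(\theta')\|$. This function is continuous, nondecreasing and subadditive, with $\omega(0)=0$.

**Assumption 2.** There are a signal $\bar\theta$ with $\|\bar\theta^{(m)}\|_\infty<\infty$, constants $L,\eta\ge0$ and $\rho\in[0,1)$, and a nonincreasing $\psi:[0,\infty)\to[0,1]$ tending to zero, with the following properties. First, $L\omega(r)\le\rho r$ for all $r\ge0$. Second, with $\bar x=x^*(\bar\theta)$, every continuous $x$ satisfies
$$\|H(x)(t)-\bar\theta(t)\|\le\eta\psi(t)+L\,[x-\bar x](t),\qquad [v](t):=\sup_{0\le s\le t}\psi(t-s)\|v(s)\|.\tag{2}$$

We call $\rho$ the *loop gain* and set $\delta=1-\rho$. Up to a vanishing term, $\bar x$ is optimal for the parameter that it induces. Our goal is to track this *equilibrium trajectory*, knowing nothing about $H$ except the bound $\rho$.

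The setting of [1] is $L=\rho=\eta=0$, $\nu=0$, $\bar\theta=\theta$. If $\theta(t)=h(x(t),t)$ with $h$ $L$-Lipschitz in $x$, then (2) holds with $\bar\theta(t)$ the fixed point of the contraction $h(x^*(\cdot),t)$. The weight $\psi$ also admits bounded time-varying delays, with $\eta$ accounting for the initial history. Smoothness is assumed only of $\bar\theta$, and not of the closed-loop signal $\theta$.

## III. Online Optimization

The algorithm in [1] is evaluated at $\theta$ and corrected with an approximation of $\dot\theta$. We instead evaluate it at a filtered signal $z$ whose derivative is known exactly, as is done in command filtering [13]:
$$\dot x=g(x,z)+u,\qquad \nabla_xV(x,z)\,u+\nabla_\theta V(x,z)\,\dot z\le0.\tag{3}$$
The following is the error-free case of the Lyapunov redesign in [1, Lemma 1].

**Lemma 1.** Under Assumption 1 there is $\beta_0\in\mathcal{KL}$ such that all locally absolutely continuous $x,z$ obeying (3) almost everywhere satisfy
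$$\|x(t)-x^*(z(t))\|\le\beta_0(\|x(0)-x^*(z(0))\|,t).$$

*Proof.* By (3), $\frac{d}{dt}V(x,z)\le-\alpha_3(V(x,z))$ almost everywhere. Apply the comparison principle and the bounds $\alpha_1,\alpha_2$. ∎

**Remark 1.** In [1] it is assumed that $\|\nabla_\theta V\|\le c$. This implies uniform continuity of $x^*$, because
$$\alpha_1(\|x^*(\theta')-x^*(\theta)\|)\le V(x^*(\theta'),\theta)-V(x^*(\theta'),\theta')\le c\|\theta-\theta'\|.$$
Assumption 1 also covers $V=\frac12\|\nabla_xf\|^2$ with Newton's flow, when $f$ is smooth, uniformly strongly convex in $x$, and $\nabla_xf$ is Lipschitz. In that case $u=-(\nabla_{xx}f)^{-1}\nabla_{x\theta}f\,\dot z$ satisfies (3).

## IV. Derivative Estimation

A *filter of order $m$* is a single-input single-output system $(A,B,C)$ with $A$ Hurwitz and
$$T(s)=C(sI-A)^{-1}B=1+O(s^m)\quad\text{as }s\to0.$$
We run one copy per component of $y$, at gain $\sigma$:
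$$\dot\xi=\sigma(A\xi+By),\qquad z=C\xi,\qquad \dot z=\sigma C(A\xi+By).\tag{4}$$
Thus $z$ estimates the parameter and $\dot z$ estimates its derivative.

The order condition means that $CA^{-1}B=-1$ and $CA^{-i}B=0$ for $2\le i\le m$. Hence the kernels
$$K(t)=Ce^{At}B,\qquad P(t)=-Ce^{At}A^{-m}B$$
have Laplace transforms $T(s)$ and $(1-T(s))/s^m$. All kernels are extended by zero to $t<0$. For a kernel $G$, we write $G_\sigma(t)=\sigma G(\sigma t)$, and $\operatorname{Var}G$ for its total variation on $\mathbb R$.

In closed loop we will need $\|K\|_1$ close to one. To achieve this at high order, we combine one fast state with $k$ slow ones. For $c\in(0,1)$, put $b=1-c$, $a=c/(6k)$ and $v_0=y$, and let
$$v_j=v_{j-1}-\xi_j,\quad \dot\xi_j=\sigma a\,v_j\quad(1\le j\le k),\qquad \dot z=\sigma b\,(y-z)+\sigma a\sum_{j=1}^k v_j.\tag{5}$$
The slow part repeatedly filters its own residual, as in Tukey's twicing. For $k=1$ it is the classical dirty derivative.

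**Theorem 1.** (a) For a filter of order $m$ and a signal $w$ with $\|w^{(m)}\|_\infty<\infty$, define the error state $\tilde\xi=\xi+\sum_{i=0}^k\sigma^{-i}A^{-(i+1)}Bw^{(i)}$. Then
$$z-w=C\tilde\xi=Ce^{\sigma At}\tilde\xi(0)+K_\sigma*(y-w)-\sigma^{-m}P_\sigma*w^{(m)}.\tag{6}$$

(b) System (5) is a filter of order $m$ run at gain $\sigma$, and
$$\|K\|_1\le\frac1{1-c},\qquad \|P\|_1=\frac{(6k/c)^k}{1-c},\qquad \operatorname{Var}K\le2.$$

*Proof.* (a) The order condition gives $C\tilde\xi=z-w$. Differentiating $\tilde\xi$ gives
$$\dot{\tilde\xi}=\sigma\big(A\tilde\xi+B(y-w)+\sigma^{-m}A^{-m}Bw^{(m)}\big),\tag{7}$$
and (6) follows by variation of constants.

(b) At $\sigma=1$, system (5) is triangular with eigenvalues $-a$ and $-b$. Its transfer function is
$$T(s)=\frac{b+D_a(s)}{s+b},\qquad D_a(s)=a\sum_{j=1}^k\Big(\frac s{s+a}\Big)^j=s\Big(1-\Big(\frac s{s+a}\Big)^k\Big).$$
Therefore $(1-T(s))/s^m=(s+b)^{-1}(s+a)^{-k}$. So the order is $m$, the kernel $P$ is nonnegative, and $\|P\|_1=1/(ba^k)$.

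By Lemma 2 in the appendix, $b+D_a$ is the transform of a measure of norm at most $b+6ka=1$. The kernel $K$ is the convolution of this measure with $e^{-bt}$, which has $L^1$ norm $1/b$ and variation $2$. ∎

## V. Framework for Closed-Loop Time-Varying Optimization

We can now close the loop. Take $w=\bar\theta$ in the definition of $\tilde\xi$, and measure the initial error by
$$r_0=\|x(0)-\bar x(0)\|+\|\tilde\xi(0)\|+\eta.$$
For fixed initial states, $r_0$ stays bounded as $\sigma\to\infty$.

**Theorem 2.** Let Assumptions 1 and 2 hold, and take a filter of order $m$ with $\rho\|K\|_1<1$. Put
$$\Delta=\frac{\|K\|_1\|\nu\|_\infty+\|P\|_1\,\sigma^{-m}\|\bar\theta^{(m)}\|_\infty}{1-\rho\|K\|_1}.$$
There are $\beta\in\mathcal{KL}$ and $c_0>0$, independent of $\sigma\ge1$, $\nu$, $\bar\theta$ and $\eta$, such that every solution of (1), (3), (4) satisfies
$$\|x(t)-\bar x(t)\|\le\beta(r_0,t)+\omega(\Delta),\tag{8}$$
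$$\|x(t)-x^*(\theta(t))\|\le\beta(r_0,t)+\omega((1+\rho)\Delta),\tag{9}$$
$$\|\dot z(t)-\dot{\bar\theta}(t)\|\le\sigma\big(\beta(r_0,t)+c_0\Delta\big)\quad\text{a.e.},\tag{10}$$
and no solution escapes in finite time.

For every $\rho<1$ and $\varepsilon\in(0,1)$, the filter (5) with $c=\varepsilon(1-\rho)$ meets the hypothesis, and
$$\Delta\le\frac1{(1-\varepsilon)(1-\rho)}\left(\|\nu\|_\infty+\Big(\frac{6k}{\varepsilon(1-\rho)}\Big)^k\frac{\|\bar\theta^{(k+1)}\|_\infty}{\sigma^{k+1}}\right).\tag{11}$$

*Proof.* We use a small-gain argument of the kind developed in [14], keeping all estimates uniform in $\sigma$.

*Step 1: transients.* Call a nonnegative signal $v$, defined for each solution, *transient* if $v(t)\le\beta'(r_0,t)$ for a single $\beta'\in\mathcal{KL}$ independent of $\sigma\ge1$, $\nu$, $\bar\theta$ and $\eta$. We use the standard fact that a finite function $\Omega(r,t)\geq0$ has a $\mathcal{KL}$ majorant if it is nondecreasing in $r$, nonincreasing in $t$, and tends to zero both as $r\to0$ and as $t\to\infty$.

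Sums of transient signals are transient. If $v$ is transient, then so are $\omega(v)$, $[v]$, and $|G_\sigma|*v$ for any fixed $G\in L^1$. The last two claims follow by splitting at $t/2$:
$$[v](t)\le\beta'(r_0,\tfrac t2)+\psi(\tfrac t2)\beta'(r_0,0),$$
$$(|G_\sigma|*v)(t)\le\|G\|_1\beta'(r_0,\tfrac t2)+\beta'(r_0,0)\int_{t/2}^\infty|G|.$$

*Step 2: the loop inequality.* Let $d=\|x-x^*(z)\|$ and $e=\|z-\bar\theta\|$. Since $d(0)\le r_0+\omega(\|C\|r_0)$, Lemma 1 shows that $d$ is transient. We have $\|x-\bar x\|\le d+\omega(e)$, so Assumption 2 gives
$$\|\theta-\bar\theta\|\le\eta\psi+L[d]+\rho[e].\tag{12}$$
Put $\gamma=\rho\|K\|_1$. Inserting (12) in (6) yields
$$e\le q+\rho|K_\sigma|*[e]+(1-\gamma)\Delta,$$
where $q$ is transient, say $q(t)\le\beta_1(r_0,t)$. Let $v=\max\{e-\Delta,0\}$. Since $[e]\le\Delta+[v]$, we obtain
$$v\le q+\rho|K_\sigma|*[v].\tag{13}$$

*Step 3: $v$ is transient.* Taking suprema in (13) over compact intervals gives $v\le\beta_1(r_0,0)/(1-\gamma)$. Let $\Omega(r,t)$ be the supremum of $v(t')$ over all admissible data and solutions with $r_0\le r$, and all $t'\ge t$ in their domains. Then $\Omega(r,0)\le\beta_1(r,0)/(1-\gamma)$.

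In (13), split the convolution at lag $t/2$ and the supremum defining $[v]$ at time $t/4$. This gives
$$\Omega(r,t)\le\beta_1(r,t)+\gamma\,\Omega(r,t/4)+\Omega(r,0)\Big(\psi(t/4)+\int_{t/2}^\infty|K|\Big).$$
Letting $t\to\infty$ gives $\Omega(r,\infty)\le\gamma\,\Omega(r,\infty)$, so this limit is zero. Hence $v$ is transient.

*Step 4: the outputs.* We have $\|x-\bar x\|\le d+\omega(v)+\omega(\Delta)$, which proves (8). By (12), $\|\theta-\bar\theta\|$ is at most $\rho\Delta$ plus a transient. Then (9) follows from
$$\|x-x^*(\theta)\|\le d+\omega(e+\|\theta-\bar\theta\|).$$
The inputs $y-\bar\theta$ and $\sigma^{-m}\bar\theta^{(m)}$ of (7) are each bounded by a transient plus a constant times $\Delta$. Because $A$ is Hurwitz, Step 1 gives a bound of the same form for $\tilde\xi$, and then for $\sigma^{-1}\dot{\tilde\xi}$. This proves (10) and, with (8), excludes finite escape.

Finally, for (5) with $c=\varepsilon\delta$, Theorem 1(b) gives $1-\rho\|K\|_1\ge(1-\varepsilon)\delta/(1-c)$, and (11) follows. ∎

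**Remark 2.** With $L=\rho=\eta=0$ and $\nu=0$, (8) and (10) give the conclusion of [1, Theorem 2] for the modified scheme. The tracking error is now governed by $\sigma^{-(k+1)}$ in place of $\sigma^{-k}$, and its transient bound does not depend on $\sigma$.

**Remark 3.** Neither the threshold $\rho<1$ nor the factor $1/(1-\rho)$ on the noise can be improved. Take $x^*(\theta)=\theta\in\mathbb R$. The environment $\theta=x+1$ has gain one and forces $|x-x^*(\theta)|\equiv1$.

For $\rho<1$, the environments $\theta=\rho x\pm N$ with noises $\nu=\mp N$ give the same measurement. Their equilibria are $\pm N/(1-\rho)$, so any algorithm errs by at least $N/(1-\rho)$ in one of them. The noise coefficient in (11) approaches this limit as $\varepsilon\to0$.

## VI. Optimality of the Tracking Error

The drift term in (11) can be made as small as we wish by raising $\sigma$. To compare algorithms, we therefore fix how strongly they react to measurements. We work with the scalar cost $f=\frac12(x-\theta)^2$, for which $\bar x=\bar\theta$.

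An *algorithm* is any map from locally bounded measurable signals $y$ to locally absolutely continuous signals $x$. It has *sensitivity at most $\sigma$* if the outputs $x,x'$ of any two inputs $y,y'$ satisfy
$$x(0)=x'(0),\qquad |\dot x(t)-\dot x'(t)|\le\sigma\operatorname{osc}_t(y-y')\quad\text{a.e.},\tag{14}$$
where $\operatorname{osc}_t(v)$ is the diameter of $\{0\}\cup v([0,t])$. In words, a measurement perturbation of unit peak-to-peak size changes the velocity by at most $\sigma$. Such an algorithm is causal, but it may be nonlinear, time-varying or infinite-dimensional.

Our scheme with $g(x,z)=z-x$, $u=\dot z$ and zero initial states has $x=z$. It satisfies (14) whenever $\operatorname{Var}K\le2$, because $\dot z$ is the convolution of $y$ with the measure $dK_\sigma$, which has total mass zero and norm at most $2\sigma$.

Define the minimax error
$$E(\rho,\sigma)=\inf\ \sup\ \limsup_{t\to\infty}|x(t)-\bar x(t)|.$$
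The infimum is over algorithms satisfying (14). The supremum is over noise-free closed-loop solutions in environments satisfying Assumption 2 with $L=\rho$ and $\|\bar\theta^{(m)}\|_\infty\le1$.

The answer involves the Landau–Kolmogorov constant of the half-line [15], [16],
$$\Lambda_m=\sup\big\{|w'(0)|:\ \|w\|_\infty\le1,\ \|w^{(m)}\|_\infty\le1\text{ on }(-\infty,0]\big\}.$$
It is finite, and $\Lambda_2=2$.

**Theorem 3.** For all $m\ge2$, $\rho\in[0,1)$ and $\sigma\ge1$,
$$\max\{\rho,\tfrac15\}\ \le\ \frac{2(1-\rho)\sigma}{\Lambda_m}\,E(\rho,\sigma)^{1/m}\ \le\ 3-2\rho.\tag{15}$$
The upper bound remains valid when the infimum is restricted to the finite-dimensional schemes (3)–(4). In particular,
$$E(\rho,\sigma)\sim\Big(\frac{\Lambda_m}{2(1-\rho)\sigma}\Big)^m\qquad\text{as }\rho\to1.$$

*Proof.* The upper bound is (8), applied to the filters of Lemma 4 in the appendix.

For the lower bound, fix an algorithm, a number $0<D<\Lambda_m$, and a level $N>0$ to be chosen. Lemma 3 provides a compactly supported $\varphi$ with $\|\varphi^{(m)}\|_\infty\le1$, $|\varphi|\le N$ on $(-\infty,0]$ and $\varphi(0)=N$. On $[0,1/\sigma]$, the function $Y=\varphi-N$ is convex with $Y'(0)\ge DN^{k/m}$. Thus $Y$ increases there, and
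$$Y_1:=Y(1/\sigma)\ge\frac{DN^{k/m}}\sigma,\qquad \sigma\int_0^{1/\sigma}Y\le\frac{Y_1}2.\tag{16}$$

Choose $\ell$ so that $\varphi$ is supported in $(-\ell/2,\ell/2)$, and set
$$\bar\theta(t)=\sum_{j\ge1}s_j\,\varphi(t-j\ell),\qquad \tau_j=j\ell+1/\sigma.$$
We pick the signs $s_j=\pm1$ one at a time. By causality, later signs do not affect the output up to $\tau_j$.

*An environment with feedback.* Let $\rho>0$ and $N=(\rho D/(2\delta\sigma))^m$. Feed the algorithm $y=\bar\theta-\operatorname{sat}_N(\bar\theta)$, where $\operatorname{sat}_N$ clips to $[-N,N]$.

The two choices of $s_j$ give measurements that agree up to $j\ell$ and differ by $2Y(t-j\ell)$ on $[j\ell,\tau_j]$. By (14) and (16), the two outputs differ by at most $Y_1$ at $\tau_j$, while the two targets differ by $2N+2Y_1$. For one of the signs, the error $e_j=x(\tau_j)-\bar\theta(\tau_j)$ therefore satisfies
$$|e_j|\ge N+\frac{Y_1}2\ge N+\frac{\delta N}\rho=\frac N\rho.$$
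Choose that sign.

We now produce this $y$ without noise, by letting the environment feed back the previous error. This adapts a device from necessity proofs for small-gain conditions [17]. For any continuous $\chi$, put $H(\chi)(t)=y(t)$ for $t<\tau_1$, and
$$H(\chi)(t)=\bar\theta(t)+\frac{y(t)-\bar\theta(t)}{e_j}\big(\chi(\tau_j)-\bar\theta(\tau_j)\big),\qquad \tau_j\le t<\tau_{j+1}.$$
Since $|y-\bar\theta|\le N\le\rho|e_j|$, Assumption 2 holds with $L=\rho$, $\eta=N$ and $\psi=\mathbf 1_{[0,2\ell]}$. Moreover $H(x)=y$, so $x$ is a closed-loop solution. Its asymptotic error is at least
$$N/\rho\ge\big(\rho D/(2\delta\sigma)\big)^m.$$

*An environment without feedback.* Now let $N=(D/(8\sigma))^m$, so that $Y_1\ge8N$, and take $y=H(x)=\bar\theta$. For $t\in[j\ell,\tau_j]$, the difference between the two candidate measurements has $\operatorname{osc}_t$ at most $4N+2Y(t-j\ell)$.

Across this interval, the difference between the two outputs thus changes by at most $4N+Y_1$. The difference between the two targets changes by $2Y_1$. So the difference between the two errors changes by at least $Y_1-4N\ge4N$. For one of the signs, the error at one of the endpoints has modulus at least $N$. Choosing that sign for each $j$ gives asymptotic error at least $(D/(8\sigma))^m$.

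Letting $D\to\Lambda_m$, the middle term of (15) is at least $\max\{\rho,\delta/4\}\ge\max\{\rho,1/5\}$. ∎

**Remark 4.** The explicit filter (5), with $k+1$ states per component, is already optimal up to a universal factor in $\sigma$. With $\varepsilon=k/m$, (11) bounds its error by $(6m/(\delta\sigma))^m$. Since $\Lambda_m\ge m/3$ by Lemma 3, (15) gives $E\ge(m/(30\delta\sigma))^m$.

**Remark 5.** The proof uses an environment with memory. For linear filters, memoryless feedback already forces the same power of $\delta$. Let $\rho\ge3/4$, $\sigma=1$ and $\operatorname{Var}K\le2$. Suppose that the loop $y=\lambda z$ in $\mathbb R^2\cong\mathbb C$ is asymptotically stable for all $|\lambda|\le\rho$.

Then $\operatorname{Re}(1-\rho T)$ is positive and harmonic in the right half-plane. Since $|T(4)|\le1/2$, Harnack's inequality gives $1-\rho T(16\delta)\ge2\delta$. In the environment $y=\rho z+\delta\bar\theta$, the error transfer function $(1-T)/(1-\rho T)$ is therefore at least $1/2$ at $s=16\delta$. Dividing by $s^m$ and using the maximum principle, the worst error over sinusoids with $\|\bar\theta^{(m)}\|_\infty\le1$ is at least $\frac12(16\delta)^{-m}$.

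## VII. Example

We examine the scheme of [1] on the cost $f=\frac12\|x-\theta\|^2$ used in that paper's experiments. It reads
$$\dot x=-(x-\theta)+\hat\theta_1.\tag{17}$$
By the error recursion in the proof of [1, Theorem 1], the transfer function from $\theta$ to $\hat\theta_1$ is $sG_k(s/\sigma)$, where
$$G_k(s)=1-\prod_{j=1}^k\big(1-(1+s)^{-j}\big)=1-k!\,s^k+O(s^{k+1}).$$

### A. Exogenous Parameter

For $\theta(t)=t^m/m!$, the error of (17) converges in modulus to $k!\,\sigma^{-k}$. So the exponent in [1] is exact for that scheme. Theorem 2 gains one power of $\sigma$ without speeding up $g$.

### B. Solution-Dependent Parameter

Identify $\mathbb R^2$ with $\mathbb C$ and let $\theta=\lambda x$. The loop gain is $|\lambda|$ and the equilibrium is zero. Put $\rho_k=1/\sup_{\operatorname{Re}s>0}|G_k(s)|$.

**Proposition 1.** If $\rho>\rho_k$, there is $\lambda$ with $|\lambda|<\rho$ for which (17) is unstable for all large $\sigma$. Moreover, $\rho_k<1$ for every $k\ge2$, $\rho_2<0.83$, and $\rho_k\le1.2^{-k}$ for all large $k$.

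*Proof.* Choose $s_0$ with $\operatorname{Re}s_0>0$ and $|G_k(s_0)|>1/\rho$, and put $\lambda=1/G_k(s_0)$. For $\operatorname{Re}s>0$, the loop has a solution $x=e^{\sigma st}$ whenever
$$1-\lambda G_k(s)+\frac{1-\lambda}{\sigma s}=0.$$
By Hurwitz's theorem, this equation has a root tending to $s_0$ as $\sigma\to\infty$. This proves instability.

For $k\ge2$, small $s$ with argument $3\pi/(4k)$ lie in the right half-plane and have $\operatorname{Re}G_k(s)>1$. A direct computation gives $|G_2(i/\sqrt3)|^2=93/64>0.83^{-2}$.

For large $k$, take $s=i\tan\phi$ with $\phi=3\pi/(2k)$, so that $(1+s)^{-1}=e^{-i\phi}\cos\phi$. The inequality $|1-re^{i\alpha}|\ge2\sqrt r\,|\sin(\alpha/2)|$ leads to a product of the type studied by Sudler [18]:
$$|1-G_k(s)|\ge(\cos\phi)^{k(k+1)/4}\prod_{j=1}^k2\sin(j\phi/2).$$
The first factor has a positive limit. The logarithm of the product, divided by $k$, is a Riemann sum converging to
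$$\frac2{3\pi}\int_0^{3\pi/2}\log\big(2\sin\tfrac t2\big)\,dt=\frac2{3\pi}\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^2}>0.19>\log1.2.\qquad∎$$

In the same environments, with $\rho<1$, Theorem 2 shows that (3) and (5) converge to the equilibrium for every $\sigma\ge1$.

## VIII. Conclusions

Running the optimizer on a filtered parameter reduces the closed loop to a small-gain condition on the filter. A two-speed dirty derivative meets that condition at every order and every loop gain below one. Its tracking error has optimal order in both $\sigma$ and $1-\rho$.

The exact minimax constant for fixed $\rho$ remains open. The lower bound concerns deterministic algorithms of finite sensitivity, so it does not cover discontinuous sliding-mode schemes.

## Appendix

**Lemma 2.** For $a>0$, the function $D_a(s)=s\big(1-(s/(s+a))^k\big)$ is the Laplace transform of a measure on $[0,\infty)$ of norm at most $6ka$.

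*Proof.* Since $D_a(s)=aD_1(s/a)$, we may take $a=1$. For $s>0$,
$$D_1(s)=\int_0^\infty s\big(1-e^{-u/s}\big)\frac{u^{k-1}e^{-u}}{(k-1)!}\,du.$$
Termwise inversion shows that $s(1-e^{-u/s})$ is the transform of an atom of mass $u$ at zero plus the density $-(u/t)J_2(2\sqrt{ut})$, where $J_2$ is the Bessel function. This measure has norm $u(1+2I)$, with $I=\int_0^\infty|J_2(r)|\,dr/r$.

We use the classical bound $|J_2(r)|\le r^2/8$ on $[0,2]$, and the bound $|J_2(r)|\le0.8\,r^{-1/3}$ of [19] on $[2,\infty)$. They give $I\le\frac14+2.4\cdot2^{-1/3}<\frac52$. The Gamma density above has mean $k$, so the averaged measure has norm at most $6k$. ∎

**Lemma 3.** Let $0<D<\Lambda_m$ and $N,t_1>0$. There is a compactly supported $\varphi$ with $\|\varphi^{(m)}\|_\infty\le1$ that is convex on $[0,t_1]$ and satisfies
$$|\varphi|\le N\text{ on }(-\infty,0],\qquad \varphi(0)=N,\qquad \varphi'(0)\ge DN^{k/m}.$$
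Also, $\Lambda_m\ge m/3$.

*Proof.* We use the existence of Chebyshev perfect splines [15], [20]. For every $r\ge0$, there is a nonzero piecewise polynomial $S\in C^k$ on a compact interval such that:

- $S^{(m)}$ has constant nonzero modulus and at most $r$ sign changes;
- $S$ attains $\pm\|S\|_\infty$ with alternating signs at $m+r+1$ points.

Rescale so that the interval is $[-\ell_r,0]$, $\|S\|_\infty=\|S^{(m)}\|_\infty=1$, and the last alternation value is $+1$. The zero count that follows is the classical comparison argument.

Let $w$ be admissible in the definition of $\Lambda_m$, let $|c|<1$, and put $F=S-cw$. By alternation, $F$ has at least $m+r$ interior zeros. The function $F^{(k)}$ is strictly monotone on each of at most $r+1$ pieces, so it has at most $r+1$ zeros. By Rolle's theorem, $F^{(j)}$ has exactly $m+r-j$ zeros for $0\le j\le k$, and each derivative has its zeros strictly between those of the preceding one.

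In particular, $F$ has no zero after the last alternation point, so $F(0)>0$. By induction on $j=1,\dots,k$, the function $F^{(j)}$ is positive from the last zero of $F^{(j-1)}$ up to and including $0$. Taking $j=1$ and varying $c$ and $w$ gives $S'(0)\ge\Lambda_m$. Taking $c=0$ gives $S(0)=1$ and $S^{(j)}(0)>0$ for $j\le k$.

Each $S^{(j)}$ with $j\le k$ has a zero, so $\|S'\|_\infty\le\ell_r^k$. Alternation then gives $2(m+r)\le\ell_r^m$, so $\ell_r\to\infty$. By the interpolation inequality on unit intervals, the intermediate derivatives of $S$ are bounded independently of $r$.

Multiply $S$ by $\chi(t/\ell_r)$, where $0\le\chi\le1$ is smooth, vanishes near $-1$ and equals one near $0$. Extend the product by zero to the left. Its $m$-th derivative is bounded by $1+O(1/\ell_r)$. For large $r$, a slight time dilation restores the bound $1$ and leaves the slope at zero above $D$. The scaling $w\mapsto Nw(N^{-1/m}\,\cdot)$ now gives $\varphi$ on $(-\infty,0]$.

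For $t>0$, continue $\varphi$ by its Taylor polynomial of degree $k$ at zero. This polynomial has positive coefficients, so it is convex for $t\geq0$. Cut it off smoothly on $[\ell',2\ell']$ with $\ell'\ge t_1$. The resulting $m$-th derivative is $O(1/\ell')$ there, hence at most one for large $\ell'$.

For the last claim, let $L_m$ be the Laguerre polynomial. For $t\geq0$, its $i$-th derivative is bounded in modulus by $\binom mi e^{t/2}$ [21, Eq. 18.14.8]. So $w(t)=e^{-t/2}L_m(t)$ satisfies $|w|\le1$, $|w^{(m)}|\le2^m(3/2)^m=3^m$ and $|w'(0)|=m+\frac12$. The function $w(-t/3)$ then shows that $\Lambda_m\ge m/3$. ∎

**Lemma 4.** For every $\rho\in[0,1)$ and $\varepsilon>0$, there is a filter of order $m$ with $\operatorname{Var}K\le2$, $\rho\|K\|_1<1$ and
$$\frac{\|P\|_1}{1-\rho\|K\|_1}\le\Big(\frac{(3-2\rho)\Lambda_m}{2\delta}\Big)^m+\varepsilon.$$

*Proof.* Hats denote Laplace transforms.

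*Step 1: an optimal differentiator.* We use the duality behind Stechkin's problem [22]. Consider $w\in C^m(-\infty,0]$ with $w$ and $w^{(m)}$ vanishing at $-\infty$. The functional $(w,w^{(m)})\mapsto w'(0)$ has norm at most $\Lambda_m$ with respect to $\max\{\|w\|_\infty,\|w^{(m)}\|_\infty\}$. By the Hahn–Banach and Riesz theorems, there are measures $\mu,\kappa$ on $[0,\infty)$ with
$$w'(0)=\int w(-t)\,d\mu(t)+\int w^{(m)}(-t)\,d\kappa(t),\qquad \|\mu\|_1+\|\kappa\|_1\le\Lambda_m.$$
Taking $w=e^{st}$ with $s>0$ gives $s=\hat\mu(s)+s^m\hat\kappa(s)$. Since $\hat\mu$ is bounded, $\kappa\ne0$.

Put $a=2\delta/\Lambda_m$. Let $\mu_a$ and $\kappa_a$ have transforms $a\hat\mu(s/a)$ and $a^{-k}\hat\kappa(s/a)$. They satisfy the same identity, and their norms are $a\|\mu\|_1$ and $a^{-k}\|\kappa\|_1$.

*Step 2: a corrected moving average.* Let $R(t)=(1-t)\mathbf 1_{[0,1]}(t)$, so that $\|R\|_1=\frac12$ and $\operatorname{Var}R=2$. Define
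$$K=\mathbf 1_{[0,1]}+R*\mu_a,\qquad P=R*\kappa_a.$$
Then $1-\hat K=\hat R\,(s-\hat\mu_a)=s^m\hat P$. Furthermore,
$$1-\rho\|K\|_1\ge\delta-\tfrac a2\|\mu\|_1\ge\tfrac a2\|\kappa\|_1>0,\qquad \|P\|_1\le\tfrac12a^{-k}\|\kappa\|_1.$$
Consequently
$$\frac{\|P\|_1}{1-\rho\|K\|_1}\le a^{-m},\qquad \operatorname{Var}K\le2+2a\|\mu\|_1\le2(3-2\rho).\tag{18}$$

*Step 3: a finite-dimensional approximation.* The identity $s^m\hat P=1-\hat K$ says that $P^{(m)}=-K$ on $(0,\infty)$, with
$$P(0)=\dots=P^{(k-1)}(0)=0,\qquad P^{(k)}(0^+)=1.\tag{19}$$
Since $P$ and $K$ are integrable, the interpolation inequality gives $P\in W^{m,1}(0,\infty)$.

For $t\ge0$, let $Q_h(t)=h^{-1}\int_0^hP(t+s)\,ds$. Then $Q_h\in W^{m+1,1}(0,\infty)$. As $h\to0$, we have $Q_h\to P$ in $W^{m,1}$, and the initial values of $Q_h$ tend to those in (19). The kernel $-Q_h^{(m)}$ is an average of truncated left shifts of $K$, so its variation is at most $\operatorname{Var}K$.

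Functions $e^{-t}\pi(t)$ with $\pi$ a polynomial are dense in $L^1(0,\infty)$. Choose one within $h$ of $(\frac d{dt}+1)^{m+1}Q_h$ in $L^1$. Solve
$$\Big(\frac d{dt}+1\Big)^{m+1}\tilde P=e^{-t}\pi(t)$$
with the initial values (19) and $\tilde P^{(m)}(0)=Q_h^{(m)}(0)$. This equation is exponentially stable, so $\tilde P-Q_h\to0$ in $W^{m+1,1}$ as $h\to0$.

The kernel $\tilde K=-\tilde P^{(m)}$ is $e^{-t}$ times a polynomial. By (19), its transform is $1-s^m\hat{\tilde P}$, so it is the impulse response of a filter of order $m$. Its variation equals $|\tilde P^{(m)}(0)|+\|\tilde P^{(m+1)}\|_1$. Hence for small $h$ we have $\rho\|\tilde K\|_1<1$, and $\tilde K,\tilde P$ satisfy (18) up to arbitrarily small errors.

Finally, replace $\tilde K(t)$ by $\lambda\tilde K(\lambda t)$ with $\lambda=2/\operatorname{Var}\tilde K$. This preserves $\|\tilde K\|_1$, makes the variation equal to $2$, and multiplies $\|\tilde P\|_1$ by $\lambda^{-m}$. The claim follows from (18). ∎
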